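# A ONE-INEQUALITY PROOF OF SEMILOCAL CONVERGENCE FOR NEWTON-LIKE METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Argyros's semilocal convergence theorem for Newton-like methods in a Banach space. As in that theorem, the operators are controlled on a ball by non-decreasing functions, and the resulting scalar majorant has exactly one zero and is non-positive at the radius of the ball. The iteration is stopped if the majorizing sequence reaches that zero. One mean value inequality, used four times within one induction, yields the convergence of the majorizing sequence, the error bounds, existence and uniqueness. Uniqueness holds in the whole closed ball, without the extra conditions of the original statement.

2020 *Mathematics Subject Classification*: 65J15, 47J25, 49M15.

*Key words and phrases*: Newton-like method, Banach space, semilocal convergence, majorizing sequence, mean value inequality, nested balls.

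## 1. Introduction

Let $X$ and $Y$ be Banach spaces, $D\subseteq X$ a closed convex set, and $F\colon D\to Y$ a Fréchet-differentiable operator. A solution of

$$F(x)=0 \tag{1}$$

is often sought by a Newton-like method

$$x_{n+1}=x_n-A(x_n)^{-1}F(x_n)\qquad(n\ge 0), \tag{2}$$

in which $A(x)\in L(X,Y)$ approximates $F'(x)$. Its semilocal analysis rests on Kantorovich's comparison with a scalar iteration [9], developed further in [3], [5], [13]. Our subject is the general theorem of this kind due to Argyros [1, Theorem 1].

The proof in [1] has three separate parts. The scalar iteration is treated first, by referring to [5, Lemma 1] and differentiating the scalar iteration map. An induction then bounds the steps of (2). Finally, uniqueness is derived under extra conditions by inverting an average of $F'$. This last part has a gap (see Remark 1(b)).

For Newton's method, $A=F'$, simplified or self-contained proofs appear in [2], [4], [7], [10]. The closest to ours is that of Ferreira and Svaiter [7] for Lipschitz $F'$. It too begins with a study of the scalar iteration, and it obtains uniqueness from a further one-step estimate and a second induction. In Tanyhina's treatment [11] of a related method, uniqueness comes from an auxiliary iteration.

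We show that these stages are all instances of one inequality, (11) below. The proof needs no preliminary study of the scalar iteration, no monotonicity of its iteration map, no averaged derivative and no second induction. It uses only the mean value inequality, the Banach lemma on invertible operators and the principle of nested balls.

The ingredients are known, and our contribution is their reduction to a single step. Comparisons of linearization errors like (11) belong to the majorant method; see [3], [13] and [8, Corollary 3.4]. Carrying a bound on the residual through the induction is taken from [7, Lemma 7]. The ways of locating an arbitrary solution appear in [7, Corollaries 10 and 12], and uniqueness on the whole ball is a familiar conclusion of the majorant method [3], [9]. The local convergence theorem of [1] is an independent result and is not treated here.

## 2. Semilocal convergence analysis

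Write $\bar U(x,r)$ for the closed ball with centre $x$ and radius $r$. Fix $x_0$ and $R\ge0$ with $\bar U(x_0,R)\subseteq D$ and $A(x_0)^{-1}\in L(Y,X)$. Let $a,v_0\ge0$, and let $w_0,w_1,v_1\colon[0,\infty)\to[0,\infty)$ be non-decreasing. Assume that, for all $x,y\in\bar U(x_0,R)$,

$$\|A(x_0)^{-1}F(x_0)\|\le a, \tag{3}$$

$$\|A(x_0)^{-1}[F'(y)-A(x)]\|\le w_1(\|y-x\|)+v_1(\|x-x_0\|)+v_0, \tag{4}$$

$$\|A(x_0)^{-1}[A(x)-A(x_0)]\|\le w_0(\|x-x_0\|). \tag{5}$$

These are the hypotheses of [1], except that its conditions $v_0<1$ and on the limits of $w_0,w_1,v_1$ at $0$ are omitted. For $r\in[0,R]$ put

$$w(r)=\sup\{w_1(t_1)+v_1(t_2)+v_0+w_0(t_2): t_1+t_2=r,\ t_1,t_2\ge0\}, \tag{6}$$

$$\varphi(r)=a-r+\int_0^r w(t)\,dt. \tag{7}$$

The function $w$ is finite and non-decreasing, so $\varphi$ is well defined and continuous. The majorizing sequence is

$$r_0=0,\qquad r_{n+1}=r_n+\frac{\varphi(r_n)}{1-w_0(r_n)}\qquad(n\ge0). \tag{8}$$

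If $\varphi(r_n)=0$ for some $n$, we stop both iterations, setting $r_{n+1}=r_n$ and $x_{n+1}=x_n$. The proof shows that $x_n$ then solves (1); see also Remark 1(a).

**THEOREM 1.** *Assume* (3)–(5). *Suppose that $\varphi$ has exactly one zero $r^*$ in $[0,R]$ and that $\varphi(R)\le0$. Then:*

(i) *The sequence $\{r_n\}$ is well defined and non-decreasing, with limit $r^*$.*

(ii) *The sequence $\{x_n\}$ is well defined, lies in $\bar U(x_0,r^*)$ and converges to a solution $x^*$ of* (1). *For all $n\ge0$,*

$$\|x_{n+1}-x_n\|\le r_{n+1}-r_n, \tag{9}$$

$$\|x^*-x_n\|\le r^*-r_n. \tag{10}$$

(iii) *Equation* (1) *has no other solution in $\bar U(x_0,R)$.*

*Proof.* Multiplying $F$ and $A$ by $A(x_0)^{-1}$, we may assume that $Y=X$ and $A(x_0)=I$. Put $g=1-w_0\le1$. Since $\varphi(0)\ge0\ge\varphi(R)$ and $r^*$ is the only zero, $\varphi$ is positive on $[0,r^*)$ and negative on $(r^*,R]$.

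*The inequality.* If $\|x-x_0\|\le r$, $\|y-x\|\le s-r$ and $s\le R$, then

$$\|F(y)-F(x)-A(x)(y-x)\|\le\varphi(s)-\varphi(r)+g(r)(s-r). \tag{11}$$

This is trivial for $s=r$. For $s>r$, let $u(t)=x+\frac{t-r}{s-r}(y-x)$ for $r\le t\le s$. Then $\|u'(t)\|\le1$ and $\|u(t)-x\|\le t-r$. By (4) and (6), the derivative of $t\mapsto F(u(t))-A(x)u(t)$ has norm at most

$$w_1(t-r)+v_1(r)+v_0\le w(t)-w_0(r).$$

By the mean value inequality $(^1)$, the left side of (11) is at most $\int_r^s[w(t)-w_0(r)]\,dt$, which equals the right side.

*The induction.* Let $Z$ be the set of solutions of (1) in $\bar U(x_0,R)$, not yet known to be non-empty, and let $B_n=\bar U(x_n,r^*-r_n)$. We prove (9) together with

$$\|x_n-x_0\|\le r_n\le r^*,\qquad \|F(x_n)\|\le\varphi(r_n),\qquad Z\subseteq B_n. \tag{12}$$

For $n=0$ only the inclusion needs proof. Given $z\in Z$, take $x=x_0$, $r=0$, $y=z$ and $s=\|z-x_0\|$ in (11):

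$$s-a\le\|F(x_0)+z-x_0\|\le\varphi(s)-a+s.$$

Thus $\varphi(s)\ge0$, so $s\le r^*$.

Suppose (12) holds for $n$. If $r_n=r^*$, the next step changes nothing. Otherwise write $A_n=A(x_n)$ and $g_n=g(r_n)$. Taking $x=y=x_n$, $r=r_n$ and $s=r^*$ in (11) gives

$$0<\varphi(r_n)\le g_n(r^*-r_n).$$

Hence $g_n>0$ and $r_n<r_{n+1}\le r^*$. By (5), $\|A_n-I\|\le1-g_n<1$, so the Banach lemma shows that $A_n$ is invertible with $\|A_n^{-1}\|\le1/g_n$. Therefore

$$\|x_{n+1}-x_n\|\le\varphi(r_n)/g_n=r_{n+1}-r_n.$$

This is (9), and it implies $\|x_{n+1}-x_0\|\le r_{n+1}$.

By (2) and (8), inequality (11) with $x=x_n$ and $r=r_n$ now reads

$$\|F(y)-A_n(y-x_{n+1})\|\le\varphi(s)+g_n(s-r_{n+1}) \tag{13}$$

whenever $\|y-x_n\|\le s-r_n$ and $s\le R$. The choice $(y,s)=(x_{n+1},r_{n+1})$ gives $\|F(x_{n+1})\|\le\varphi(r_{n+1})$. For $z\in Z\subseteq B_n$, the choice $(y,s)=(z,r^*)$ gives $\|A_n(z-x_{n+1})\|\le g_n(r^*-r_{n+1})$, whence $z\in B_{n+1}$. So (12) holds for $n+1$.

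*The limit.* The sequence $\{r_n\}$ is non-decreasing and bounded, so

$$\|F(x_n)\|\le\varphi(r_n)\le r_{n+1}-r_n\to0.$$

Its limit is therefore a zero of $\varphi$, which proves (i). By (9) the closed balls $B_n$ are nested, and their radii tend to $0$. They thus have exactly one common point $x^*$, and $x^*\in B_n$ is (10). Hence $x_n\to x^*$ and $F(x^*)=0$ by continuity, which proves (ii). Finally, $Z\subseteq\bigcap_nB_n=\{x^*\}$, which is (iii). ∎

$(^1)$ If $f\colon[r,s]\to X$ is continuous, is differentiable on $(r,s)$, and satisfies $\|f'(t)\|\le m(t)$ there with $m$ non-decreasing on $[r,s]$, then $\|f(s)-f(r)\|\le\int_r^s m(t)\,dt$; see [6, (8.5.1)]. Continuity of $f'$ is not required.

**REMARK 1.** (a) The stopping rule costs nothing relative to [1], where $w_0(0)<1$ is among the assumptions. Under that assumption the rule is superfluous whenever $w_0$ is strictly increasing or left-continuous.

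To see this, let $n$ be the first index with $r_n=r^*$. It suffices to show that $w_0(r^*)<1$, for then (2) and (8) make sense and leave $x_n$ and $r_n$ fixed. This is clear if $n=0$. If $n\ge1$, then (7) and (8) give

$$\int_{r_{n-1}}^{r^*}[w(t)-w_0(r_{n-1})]\,dt=0.$$

Since $w\ge w_0$, the function $w_0$ has the constant value $w_0(r_{n-1})<1$ on $[r_{n-1},r^*)$. This is impossible if $w_0$ is strictly increasing, and it yields $w_0(r^*)<1$ if $w_0$ is left-continuous.

For a general non-decreasing $w_0$, some such rule is needed in [1] as well. Take $X=Y=\mathbb R$, $D=[-1,1]$, $x_0=0$, $a=R=1$, $w_1=0$ and $v_0=0$. Let $v_1=w_0$ be the indicator function of $[1,\infty)$, and set $F(x)=x-1$ and $A(x)=1-w_0(|x|)$. All the hypotheses hold, with $\varphi(r)=1-r$. Here $x_1=1$ solves (1), but $A(x_1)=0$.

(b) In [1], uniqueness is asserted in $\bar U(x_0,r^*)$ if $r^*=R$ and $w_1(r^*)<1$. If $r^*<R$, it is asserted in the open ball of radius $R_0\le R$ under the condition $\int_0^1w_1(tR_0+(1-t)r^*)\,dt<1$. Part (iii) contains both assertions.

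The argument given in [1] drops the term $v_0$ of (4), and the invertibility it claims can fail. With $X$, $Y$, $D$, $x_0$ and $R$ as in the example above, let

$$F(x)=-\tfrac14(1-x)^2,\qquad A(x)=1-\tfrac14x,$$

$$a=\tfrac14,\qquad v_0=\tfrac12,\qquad w_1(t)=\tfrac12t,\qquad v_1(t)=w_0(t)=\tfrac14t.$$

Then (3)–(5) hold and $\varphi(r)=\frac14(1-r)^2$, so $r^*=R=1$ and $w_1(r^*)<1$. Applied to two coinciding solutions, that argument would make $F'(x^*)$ invertible, whereas $x^*=1$ and $F'(1)=0$.

(c) Differentiability of $F$ was used only to obtain (11) and the continuity of $F$. The proof therefore also covers equations $F(x)+G(x)=0$ with a non-differentiable term, as in [1, Remark 1(c)], [3] and [13]. Suppose that

$$\|A(x_0)^{-1}[G(x)-G(y)]\|\le k(r)\|x-y\|\qquad(x,y\in\bar U(x_0,r),\ 0\le r\le R),$$

with $k\ge0$ non-decreasing. In the setting of (11), subdividing the segment $u$ gives $\|A(x_0)^{-1}[G(y)-G(x)]\|\le\int_r^sk(t)\,dt$. Hence Theorem 1 remains true with $F+G$ in place of $F$ in (1)–(3) and $w+k$ in place of $w$ in (7).

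(d) Order $X\times\mathbb R$ by $(x,r)\preceq(y,s)$ if $\|y-x\|\le s-r$. The induction says that the pairs $(x_n,r_n)$ increase and stay below $(z,r^*)$ for every $z\in Z$. The two uses of (13) thus follow the pattern of the monotone convergence proof for Newton's method in partially ordered spaces [12].
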